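# File Updates Without Reading the Old File

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client has edited a length-$n$ file by insertions and deletions, and must bring a data-centre's old copy up to date. We ask how much more it must send if the decoder is *blind*, meaning that the message alone determines which old symbols are copied and which new ones are written. We treat both edit models of Wang, Cadambe, Jaggi, Schwartz and Médard. For random edits, blindness costs only $O(\log n)$ bits, for every alphabet and all edit probabilities. For worst-case edits over a fixed alphabet of size $q$, to first order in the edit fractions, the loss lies entirely in the contents of the insertions. An unrestricted decoder pays $\log(q-1)$ bits for each. A blind decoder that copies in order pays $\log q$ bits if $q\ge3$, and nothing if $q=2$. A blind decoder that may copy from anywhere pays at most $\log(q-1/q!)$ bits and, for all large $q$, at least $\log(q-6/q!)$. The factorial comes from an extremal problem on traces of nonnegative matrices, which we solve exactly.

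## I. Introduction

When a file kept in a data-centre is edited, the client usually uploads a delta. In a standard format such as VCDIFF [4], this is a list of instructions that copy existing symbols or write new ones. The server can execute the list by moving data, without knowing what the old symbols are. Information theory grants the server much more, since a decoder may compute any function of its side information. This paper measures the difference.

The question is prompted by the work of Wang et al. [1]. They consider a file over an alphabet of size $q$ that undergoes about $\epsilon n$ insertions and $\delta n$ deletions, either random or arbitrary. Their scheme finds a shortest edit script by dynamic programming and compresses it, so its decoder never inspects an old symbol. Their lower bounds apply to all decoders.

In both models a gap linear in the edit fractions remains, and the evident way to narrow it is to read the old file. For random edits, a decoder that knows the runs of the old file need not be told where in a run an edit fell. For arbitrary edits, an inserted symbol may be assumed to differ from the next kept symbol, which leaves $q-1$ possibilities to a decoder that knows that symbol. We ask whether these savings are available without reading.

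### A. Our work/contributions

A blind decoder turns the message into a *patch*, a list of copy and write instructions. A patch that copies old symbols in their original order, each at most once, is a *script*. We allow patches and scripts to make many more edits than the client did.

**Random edits.** The whole saving is available. For every alphabet and all $\epsilon+\delta<1$, scripts achieve the conditional entropy of the new file up to $O(\log n)$ bits. Polynomial-time script codes come arbitrarily close to the optimal rate (Theorem 6).

**Arbitrary edits.** Put $p=\max(\epsilon,\delta)$ and
$$F(Q)=H(\epsilon)+H(\delta)+\epsilon\log Q .$$
This is, to first order, the cost of locating the edits and choosing among $Q$ contents for each insertion. For fixed $q$ and $p\to0$, unrestricted decoders have $Q=q-1$. In the same limit we prove the following (Theorems 5 and 9).

- For $q\ge3$, the optimal script rate is $F(q)+O(p^2\log(1/p))$. Thus the scheme of [1] is first-order optimal among script codes.
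- For $q=2$, scripts achieve $F(1)+O(p^2)$. This matches unrestricted decoders to first order.
- For every $q$, patches achieve $F(q-1/q!)+O(p^2)$. For all large $q$, they cannot go below $F(q-6/q!)-O(p^2\log(1/p))$.

So for $q\ge3$ it helps to copy out of order, even though the client never moves any text. Here is the reason. Consider two insertions $c_1,c_2$, followed by old symbols $a_1,a_2$. Suppose $(c_1,a_1)$ and $(c_2,a_2)$ are independent uniform pairs of distinct letters. A patch that writes two fixed letters is right with probability $1/q^2$. A patch that copies $a_2$ into the first place and $a_1$ into the second is right with probability $1/(q(q-1))$. An adversary can defeat this swap by changing the law of the pairs, but cannot defeat cyclic exchanges of all lengths at once.

| Decoder | Alphabet | Lower bound on $Q$ | Upper bound on $Q$ |
|---|---|---|---|
| Bounds of [1] | $q\ge3$ | $q-2$ | $q$ |
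| Unrestricted (Fact 1) | $q\ge2$ | $q-1$ | $q-1$ |
| Scripts or patches | $q=2$ | $1$ | $1$ |
| Scripts | $q\ge3$ | $q$ | $q$ |
| Patches | $q=3,4$ | $q-1$ | $q-1/q!$ |
| Patches | $q\ge5$ | $\sqrt{q(q-1)}$ | $q-1/q!$ |
| Patches | $q\ge12$ | $q-4/(q-8)!$ | $q-1/q!$ |
| Patches | $q$ large | $q-6/q!$ | $q-1/q!$ |

**Table 1:** Worst-case rates, written as $F(Q)+o(p)$ for fixed $q$ and $p\to0$.

We do not determine the exact value of $Q$ for patches when $q\ge3$. We also make no efficiency claim for the code that achieves $q-1/q!$.

### B. Related work

The closest results are those of [1], its journal version [2], and Ma, Ramchandran and Tse [3]. The schemes of [2] and [3] are first-order optimal for random edits. They describe edits relative to the runs of the old file, which their decoders must therefore read. Work on delta formats [4]–[6] concerns finding and encoding a short list of instructions for a given pair of files. We have not found earlier work on the optimal rate over all codes whose messages are such lists. The count of $q-1$ contents per insertion goes back to Levenshtein; see [7].

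Several of our tools are borrowed. The code for random edits is an application of channel simulation with a shared random list [8], [9]. The gain from cyclic copying is the effect behind guessing games on directed graphs [10]. Trace generating functions and state splitting are standard in symbolic dynamics [11]. Lemma 8 combines a duality argument of Toland's type [12] with Ahlswede's covering by random permutations [13].

## II. Model

### A. Notational Convention

The alphabet $\mathcal A$ has size $q\ge2$. The symbol $\log$ denotes the binary logarithm. We write $H$ for entropy, and for binary entropy when the argument is a number. The *mass* $|M|$ of a nonnegative matrix is the sum of its entries, and $\mathbf I$ is the identity matrix. In statements about rates, $n\to\infty$ first. Error terms in $p$ then refer to $p\to0$ with $q$ fixed.

### B. Edit Process

We use the two processes of [1].

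*1) Random Pre-Edit Sequence, Left-to-Right Random InDel (RPES-LtRRID).* The old file $\bar X$ is uniform on $\mathcal A^n$. A cursor crosses it once. Each step independently inserts a uniform letter, deletes the next old symbol, or keeps it, with respective probabilities $\epsilon$, $\delta$ and $1-\epsilon-\delta>0$. The process stops when it tries to read past the last symbol. The result is $\bar Y$.

*2) Arbitrary Pre-Edit Sequence, Arbitrary InDel (APES-AID).* The old file $x\in\mathcal A^n$ is arbitrary. The new file is any member of the set $\mathcal Y_{\epsilon,\delta}(x)$ of words obtainable from $x$ by at most $\epsilon n$ insertions and at most $\delta n$ deletions. The deletions may be performed first [1, Fact 1].

### C. Communication Model

The encoder sees both files and sends one message. All our codes have zero error.

**Definition 1.** A *patch* is a list $P=(P_1,\dots,P_m)$ in which each entry is either "write $c$" with $c\in\mathcal A$, or "copy $i$" with $1\le i\le n$. The $j$th symbol of $P(x)$ is accordingly $c$ or $x_i$. A patch is a *script* if its copied indices are strictly increasing.

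In a *patch code*, each message names a patch, independently of the old file. On input $(x,y)$ the encoder must name a patch with $P(x)=y$. A *script code* is a patch code that uses only scripts.

Copying from output already produced reduces to the two instructions above, so it is covered by this definition. Doing arithmetic on old symbols, or using them as context for entropy decoding, is not covered.

In the random model, messages are prefix-free and the cost is their expected length. We put $\bar R^*=\limsup_n H(\bar Y|\bar X)/n$.

In the arbitrary model, the cost is the logarithm of the number of messages. Let $R^*$, $R^{\rm pat}$ and $R^{\rm scr}$ be the upper limits of the least cost divided by $n$, for unrestricted, patch and script codes respectively. Then
$$R^*=\limsup_n\tfrac1n\log\max_x|\mathcal Y_{\epsilon,\delta}(x)|\ \le\ R^{\rm pat}\ \le\ R^{\rm scr}.$$
The following routine estimate serves as a benchmark. It is proved in Appendix A.

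**Fact 1.** For every $q\ge2$, $\;F(q-1)-O(p^{3/2})\le R^*\le F(q-1)+O(p^2)$.

## III. Lower Bound

### A. RPES-LtRRID Process

Here the ordinary converse will turn out to be tight.

**Lemma 1.** Every code, blind or not, has expected length at least $H(\bar Y|\bar X)$.

*Proof:* For each value of $\bar X$, the messages form a prefix-free code for $\bar Y$. ∎

### B. APES-AID Process

#### 1) Proof Roadmap

Counting the new files reachable from one old file only bounds $R^*$. We instead construct a random pair $(X,Y)$ on which every fixed patch succeeds with small probability.

The edits are far apart, and each inserted or deleted symbol differs from both its neighbours, so no edit can slide along a run. A matrix $M$ gives the law of an inserted symbol and its neighbours. Lemma 2 supplies matrices for which cyclic copying gains nothing.

A patch can still hedge between several positions of an edit by guessing the old symbols between them. Lemma 3 shows that each such guess costs a factor of at least $2$. Lemma 4 shows that hedging between $N$ nearby positions needs $N-1$ guesses. Since $N2^{1-N}\le1$, it does not pay.

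#### 2) Proof Details

**Definition 2.** A nonnegative square matrix $M$ is *admissible* if its diagonal is zero, its row sums $r_c$ are at most $1$, and $\operatorname{tr}M^L\le1$ for all $L\ge1$. It is *spread* if all $r_c$ are positive and all entries of $\bar M(c,a)=M(c,a)/r_c$ are at most $1/4$.

We use the formal identity
$$\sum_{L\ge1}\operatorname{tr}(M^L)\frac{z^L}{L}=-\ln\det(\mathbf I-zM).\tag{1}$$
View a matrix as a weighted directed graph. If all its simple cycles pass through one vertex, then no two are disjoint. Expanding the determinant then gives $\det(\mathbf I-zM)=1-\sum_Lf_Lz^L$, where $f_L$ is the total weight of the simple cycles of length $L$.

**Lemma 2.** For every $k\ge2$ there is an admissible $k\times k$ matrix of mass $k-1/k!$. There is a spread admissible $q\times q$ matrix of mass

(a) $\sqrt{q(q-1)}$, if $q\ge5$;

(b) $q-4/(q-8)!$, if $q\ge12$;

(c) at least $q-6/q!$, if $q$ is sufficiently large.

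*Proof:* Define $A_k$ on the states $0,\dots,k-1$ by
$$A_k(j,j+1)=\frac1{j+1}\quad(j\le k-2),\qquad A_k(j,0)=\frac j{j+1},$$
with all other entries zero. For each $2\le L\le k$ it has one simple cycle of length $L$, which passes through $0$ and has weight $(L-1)/L!$. There are no other simple cycles, so
$$\det(\mathbf I-zA_k)=1-\sum_{L=2}^k\frac{L-1}{L!}z^L.\tag{2}$$
Extending the sum to infinity can only increase the coefficients of the negative logarithm of (2). The extended expression equals $(1-z)e^z$, whose negative logarithm is $\sum_{L\ge2}z^L/L$. By (1), $\operatorname{tr}A_k^L\le1$ for all $L$.

Let $h(0)=1$ and $h(j)=1-j!/k!$ for $j\ge1$. Direct calculation gives $(A_kh)(j)=1-j!/k!$ for all $j$. Put $M_k(i,j)=A_k(i,j)h(j)/h(i)$. Its powers have the same traces as those of $A_k$. Its row $0$ sums to $1-1/k!$, and its other rows sum to $1$. This proves the first assertion. Note also that $M_k(j-1,j)\le1/j$.

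(a) Let every off-diagonal entry be $\theta/(q-1)$, where $\theta^2=(q-1)/q$. For $L\ge2$ the trace of the $L$th power is
$$\theta^L\big(1+(-1)^L(q-1)^{1-L}\big)\le\theta^2q/(q-1)=1 .$$
The matrix is spread when $q\ge5$, and its mass is $\theta q$.

(b) To *split* a matrix $M$, replace each state $j$ by $n_j$ copies. Give the entry from any copy of $i$ to any copy of $j$ the value $M(i,j)/n_j$. This preserves row sums, the zero diagonal and the traces of all powers. Now split $M_{q-8}$ with $(n_0,n_1,n_2,n_3)=(4,4,2,2)$ and $n_j=1$ otherwise. The result has $q$ states and is spread. Four of its rows sum to $1-1/(q-8)!$, and the rest sum to $1$.

Part (c) refines (b) and is proved in Appendix B. ∎

We treat two settings together.

- **(S)** $P$ is a script, $q\ge3$, and $M$ has zero diagonal and off-diagonal entries $1/(q-1)$. Here $|M|=q$ and $\bar M=M$, and we put $\beta=1/2$.
- **(P)** $P$ is any patch, and $M$ is a spread admissible $q\times q$ matrix. Here we put $\beta=1/4$.

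In both settings, $1/(q-1)$ and all entries of $M$ and $\bar M$ are at most $\beta$.

Let $d=\lfloor\delta n\rfloor$, $t=\lfloor\epsilon n\rfloor$ and $w=\lceil4\log(1/p)\rceil$. A *layout* is a word with $n-d$ letters $\mathsf K$ (keep), $d$ letters $\mathsf D$ (delete) and $t$ letters $\mathsf I$ (insert), of the following form. It consists of $d+t$ *segments* $\mathsf K^sE\,\mathsf K^w$, each with its own $s\ge w$ and $E\in\{\mathsf D,\mathsf I\}$, followed by any number of $\mathsf K$'s.

Let $\mathcal T$ be the set of layouts. Removing $w$ keeps on each side of each edit leaves an unconstrained word. Hence, for small $p$,
$$|\mathcal T|\ge\frac{\big(n-d-2w(d+t)\big)^{d+t}}{d!\,t!}\ge2^{\,n\left(H(\epsilon)+H(\delta)-O(p^2w)\right)-o(n)}.\tag{3}$$
The last step uses Stirling's formula and $H(u)\le u\log(e/u)$.

Choose $\tau\in\mathcal T$ uniformly. The *neighbours* of an edit are the kept symbols immediately before and after it. Fill in the symbols as follows, independently for different edits.

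- An inserted letter equals $c$ with probability $r_c/|M|$. Given $c$, its two neighbours are independent with law $\bar M(c,\cdot)$.
- A deleted letter is uniform. Given that letter, its two neighbours are independent and uniform on the other $q-1$ letters.
- All remaining kept symbols are independent and uniform.

This defines $X\in\mathcal A^n$ and $Y\in\mathcal Y_{\epsilon,\delta}(X)$. Fix a patch $P$ of length $n-d+t$. Patches of other lengths never succeed.

**Definition 3.** An output position $j$ is *wrong* for $\tau$ if $\tau$ fills it with a kept symbol $X_i$ and $P_j$ is not "copy $i$". Let $g(\tau)$ be the number of wrong positions. The patch *refutes* an insertion if it copies one of the two neighbours into the inserted position. It *refutes* a deletion if it copies the deleted symbol into the output position of one of the two neighbours.

If $P$ refutes any edit of $\tau$, then $P(X)\ne Y$ with certainty.

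**Lemma 3.** In settings (S) and (P), $\;\Pr[P(X)=Y\mid\tau]\le|M|^{-t}\,2^{-g(\tau)}$.

*Proof:* **Step 1: the equations.** On success, each wrong position imposes an equation $X_i=c$, or $X_i=X_{i'}$ with $i'\ne i$. Each $i$ occurs at most once on the left. These equations partition the old positions into *groups* that must hold equal symbols, and they *pin* some groups to a letter. Let $f$ be $n$ minus the number of unpinned groups.

Each connected component of the graph $i\mapsto i'$ contains at most one cycle or one equation with a letter, and never both. So $f$ equals $g(\tau)$ minus the number of cycles. Cycles have length at least $2$, which gives $f\ge g(\tau)/2$. For a script the partial map $i\mapsto i'$ is increasing, so it has no cycles and $f=g(\tau)$. In both settings it is therefore enough to bound the probability by $|M|^{-t}\beta^f$.

**Step 2: parents.** On success, each inserted letter equals whatever $P$ puts in its position, which is a fixed letter or an old symbol. Call that letter or old position the *parent* of both neighbours of the insertion. Call a deleted position the parent of its two neighbours. Other positions have no parent. Substituting for the inserted letters gives
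$$|M|^t\Pr[P(X)=Y\mid\tau]=\sum_x\prod_{i=1}^nK_i ,\tag{4}$$
where $x$ ranges over the solutions of the equations in Step 1.

The factor $K_i$ depends only on $x_i$ and the value of its parent. It is $1/q$ for a position with no parent, and $0$ or $1/(q-1)$ for a neighbour of a deletion. The two neighbours of an insertion together contribute
$$r_c\,\bar M(c,a)\,\bar M(c,a')=M(c,a)\,\bar M(c,a'),$$
and we may give the factor $M$ to either one. For a fixed value of the parent, every $K_i$ is at most $\beta$ and sums over $x_i$ to at most $1$.

The cycles of the parent map are disjoint and consist of neighbours of insertions. The two neighbours of one insertion have the same parent, so at most one of them is on a cycle. Give that one the factor $M$.

A cycle of length $1$ makes (4) vanish. For a script, the parent map is nondecreasing on those neighbours of insertions whose parent is a position, so it has no longer cycles. Thus cycles need attention only in setting (P), where $M$ is admissible.

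**Step 3: summation.** List the cycles first, and then the other positions, each after its parent. Call a position *forced* if its group is pinned or has an earlier member. Exactly $f$ positions are forced. We sum (4) from the end of the list to the beginning. A position off the cycles contributes at most $1$, and at most $\beta$ if it is forced.

Now take a cycle $v_1,\dots,v_L$, in which each position is the parent of the next. Suppose it has $f'$ forced positions. This number does not depend on the order within the cycle. We claim that, with all earlier values fixed, the cycle contributes at most $\beta^{f'}$.

*Case 1: $f'=0$.* The contribution is $\operatorname{tr}M^L\le1$.

*Case 2: some position of the cycle is pinned or shares a group with an earlier cycle.* Name it $v_L$. Its value is known, so the parent of $v_1$ may be replaced by a fixed letter. We can then sum over $v_L,\dots,v_1$ exactly as for positions off the cycles.

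*Case 3: neither of these holds.* Then two positions of the cycle share a group. Choose such a pair at the least distance along the cycle, and name it $v_1,v_{j+1}$. Since $x_{v_1}=x_{v_{j+1}}$, exchanging their parents does not change the product. It splits the cycle into $v_1,\dots,v_j$ and $v_{j+1},\dots,v_L$. The first falls under Case 1, by minimality, and the second then falls under Case 2.

Hence (4) is at most $\beta^f$. ∎

**Lemma 4.** Let $P$ be any patch, and let $\mathcal T_P$ be the set of layouts none of whose edits it refutes. Then
$$\sum_{\tau\in\mathcal T_P}2^{-g(\tau)}\le(1+\zeta)^{d+t},\qquad\zeta=(w+5)\,2^{-(w-1)/2}.$$

*Proof:* Fix some initial segments of a layout. Shift the old and new indices so that the next symbols are both numbered $1$, and write $P_j=i$ for "copy $i$".

A *candidate* is a possible next segment $(s,E)$ whose edit is not refuted. Let $\gamma(s,E)$ be the number of wrong positions in that segment. It suffices to show that $\sum2^{-\gamma}\le1+\zeta$ over all candidates, since this bound can then be applied once per segment.

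Every candidate takes output $j$ from old position $j$ for $j\le s$. After that:

- $(s,\mathsf I)$ takes output $j$ from $j-1$ for $s+2\le j\le s+w+1$. Since it is not refuted, $P_{s+1}\notin\{s,s+1\}$.
- $(s,\mathsf D)$ takes output $j$ from $j+1$ for $s+1\le j\le s+w$. Since it is not refuted, $P_s\ne s+1$ and $P_{s+1}\ne s+1$.

We draw two consequences.

(i) Let $(s,E)$ and $(s',E)$ be candidates of the same kind, with $s<s'$. Then position $s+1$ is wrong for $(s',E)$. If also $s'-s\le w$, then position $s'+1$ (when $E=\mathsf I$) or position $s'$ (when $E=\mathsf D$) is wrong for $(s,E)$. For a given candidate, the wrong positions obtained in this way from different candidates are distinct.

(ii) Suppose two candidates have different kinds, or values of $s$ more than $w$ apart. Consider the last $w$ outputs of the one with the smaller $s$, breaking a tie arbitrarily. At $w-1$ or more of these positions, both candidates place kept symbols, and they take them from different sources. So their values of $\gamma$ sum to at least $w-1$.

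Put $b=(w-1)/2$, and suppose $N$ candidates have $\gamma<b$. By (ii), they are of one kind and pairwise within distance $w$. By (i), each has $\gamma\ge N-1$. Together they contribute at most $N2^{1-N}\le1$.

Number the remaining candidates of each kind $l=0,1,\dots$ in order of increasing $s$. By (i), candidate $l$ has $\gamma\ge\max(l,b)$. These candidates contribute at most
$$2\sum_{l\ge0}2^{-\max(l,b)}\le2(b+3)2^{-b}=\zeta .\qquad∎$$

**Theorem 5.** For $q\ge3$,
$$R^{\rm scr}\ge F(q)-O\big(p^2\log(1/p)\big).$$
Moreover,
$$R^{\rm pat}\ge F(Q)-O\big(p^2\log(1/p)\big)$$
holds with $Q=\sqrt{q(q-1)}$ for $q\ge5$, with $Q=q-4/(q-8)!$ for $q\ge12$, and with $Q=q-6/q!$ for all sufficiently large $q$.

*Proof:* For small $p$ we have $\zeta\le p$. By Lemmas 3 and 4, each patch of the code succeeds on $(X,Y)$ with probability at most
$$|\mathcal T|^{-1}\,|M|^{-t}\,(1+p)^{d+t}.$$
Some patch must succeed on every outcome, so the number of messages is at least the reciprocal of this quantity. By (3), the rate is at least $F(|M|)-O(p^2w)$. For scripts use setting (S). For patches use setting (P) with the matrices of Lemma 2. ∎

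*Remark:* Suppose a decoder adaptively inspects $\alpha n$ old symbols before choosing its patch. It becomes blind if the encoder appends those symbols to the message, so its rate is at least $R^{\rm pat}-\alpha\log q$. For fixed $q\ge5$ and $\delta=O(\epsilon)$, reaching the unrestricted rate to first order therefore requires $\Omega(\epsilon n)$ inspections. Appendix A shows that $\epsilon n$ suffice.

## IV. Algorithm and Performance

### A. Algorithm

*1) Random edits.* The two parties share a list of scripts. The encoder sends the index of the first script in the list that maps $x$ to $y$. This need not be the script the client used, or a shortest one. When many scripts map $x$ to $y$, one of them tends to appear early. In this way the encoder profits from the runs of $x$ without the decoder knowing them.

*2) Arbitrary edits.* The encoder takes three steps.

**Step 1 (Align).** Find a word $z$ that is obtained from $x$ by at most $\delta n$ deletions and yields $y$ after at most $\epsilon n$ insertions. Embed $z$ in $y$ greedily from the left. The inserted symbols after the last kept symbol form the *tail*. The other inserted positions are *sites*. By greediness, the letter $c_i$ at site $i$ differs from the next kept symbol $a_i$.

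**Step 2 (Skeleton).** Send the deleted positions, the positions of the sites, and the tail. The decoder now knows where each $a_i$ is stored, though not its value.

**Step 3 (Rule).** Let $\Omega=\{(c,a)\in\mathcal A^2:c\ne a\}$. A *rule* on $t$ sites assigns to each site either a letter or a reference to a site. It *fits* a configuration $((c_i,a_i))_i\in\Omega^t$ if $c_i=c$ whenever site $i$ is assigned the letter $c$, and $c_i=a_j$ whenever site $i$ refers to site $j$. Send the index of a fitting rule from a family agreed in advance.

A skeleton and a rule determine a patch. If the rule has no references, that patch is a script.

### B. Performance

#### 1) Performance for RPES-LtRRID Process

**Theorem 6.** Fix $q\ge2$ and $\epsilon,\delta\ge0$ with $\epsilon+\delta<1$. There are script codes of expected length at most $H(\bar Y|\bar X)+O(\log n)$. Hence script codes, patch codes and unrestricted codes all have optimal rate $\bar R^*$. For each fixed $\eta>0$, rate at most $\bar R^*+\eta$ is achieved by a script code with polynomial-time encoding and decoding.

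*Proof:* The edit process produces a random script $E$ that is independent of the file. Let $W(y|x)=\Pr[E(x)=y]$, and fill the list with independent copies of $E$. For a pair with $W(y|x)>0$, the probability that none of the first
$$\left\lceil\frac{(n+|y|+2)\ln(2q)}{W(y|x)}\right\rceil\tag{5}$$
scripts maps $x$ to $y$ is at most $(2q)^{-(n+|y|+2)}$. These probabilities sum to less than $1$ over all pairs. So there is a list in which every such pair has an index $l$ no larger than (5).

Encode $l$ by the Elias code, using $\log l+O(\log(2+\log l))$ bits. Both $\mathbb E|\bar Y|$ and $H(\bar Y|\bar X)$ are $O(n)$. Jensen's inequality then gives expected length $H(\bar Y|\bar X)+O(\log n)$. Lemma 1 shows that the rate is optimal.

For the last assertion, cut the old file into blocks of a large fixed length $B$. Assign each insertion to the block of the next old symbol read. This cuts $\bar Y$ into one piece per block, plus a final piece of expected length $O(B)$, which is written out literally.

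A block's piece is distributed as the output of the process on $B$ symbols with its trailing insertions removed. The number of those insertions has entropy $O(1)$. So the conditional entropy of the piece, given the block, is at most $B\bar R^*+o(B)$.

Apply the list construction to one block. With a flag bit, use it for possible pieces of length at most $B^2$, and write all other pieces literally. The tables are then finite. The length of a piece has second moment $O(B^2)$, so literal pieces add $O(1)$ expected bits per block. The expected cost per block is therefore at most $B\bar R^*+o(B)$.

The encoder need not know the true cuts. It finds the cheapest way to cut $y$ by dynamic programming over pairs (block number, prefix length of $y$). This costs no more than the true cuts do. ∎

*Remark:* The first assertion uses only that $E$ is independent of the file and has expected output length $O(n)$. It holds for every edit process with these properties and every distribution of the old file, with a list that does not depend on that distribution.

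#### 2) Performance for APES-AID Process

We first show that the matrices $M_k$ of Lemma 2 are extremal.

**Lemma 7.** The largest mass of an admissible $q\times q$ matrix is $q-1/q!$.

*Proof:* Let $M$ be admissible. By (1),
$$\frac{\det(\mathbf I-zM)}{1-z}=\exp\Big(\sum_{L\ge1}\big(1-\operatorname{tr}M^L\big)\frac{z^L}L\Big).$$
The series in the exponent has nonnegative coefficients and begins with $z$. So the coefficient of $z^q$ on the right is at least $1/q!$. On the left, the numerator has degree at most $q$, so the same coefficient equals $\det(\mathbf I-M)$. Hence $\det(\mathbf I-M)\ge1/q!$.

Now let each letter $c$ independently draw one arrow. It points to $a$ with probability $M(c,a)$, and to an extra root vertex with probability $1-r_c$. The directed matrix-tree theorem [14] says that the determinant of the weighted Laplacian, with the root's row and column removed, is the total weight of the spanning trees directed towards the root. Here that minor is $\mathbf I-M$. So $\det(\mathbf I-M)$ is the probability that the arrows form such a tree. This event requires some arrow to point to the root, and therefore
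$$\frac1{q!}\le\det(\mathbf I-M)\le\sum_c(1-r_c)=q-|M|.$$
Lemma 2 shows that equality is attained. ∎

**Lemma 8.** For each $Q>q-1/q!$ there is a constant $C$ such that, for every $t$, some family of at most $CQ^t$ rules contains a fit for every configuration in $\Omega^t$.

*Proof:* Put $Q_0=q-1/q!$. For a rule $\rho$ on $t$ sites and a distribution $\nu$ on $\Omega$, let $N(\rho,\nu)$ be the number of configurations of type (empirical distribution) $\nu$ that $\rho$ fits.

**Step 1: one good rule near each type.** Let $\mathcal K$ be the closure of the set of pairs $(\nu,\gamma)$ such that $2^{t\gamma}\le N(\rho,\nu)$ for some $t\ge1$ and some rule $\rho$ on $t$ sites. Placing rules side by side shows that $\mathcal K$ is convex. It is closed under decreasing $\gamma$. Rules without references show that it contains $(\nu,0)$ for every $\nu$.

We claim that $(\nu,H(\nu)-\log Q_0)\in\mathcal K$ for every $\nu$. Suppose this fails at $\nu_0$, and separate that point strictly from $\mathcal K$ by a hyperplane. The properties just listed force the coefficient of $\gamma$ to be positive. After normalizing, we obtain $\theta\in\mathbb R^\Omega$ with
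$$\gamma+\langle\theta,\nu\rangle\le0\ \text{ on }\mathcal K,\qquad H(\nu_0)+\langle\theta,\nu_0\rangle>\log Q_0.\tag{6}$$

Put $M(c,a)=2^{\theta(c,a)}$ off the diagonal and $M(c,c)=0$. Give each configuration the weight $\prod_iM(c_i,a_i)$. By (6), the configurations of any one type that a rule fits have total weight at most $1$. So a rule on $t$ sites fits total weight at most $(t+1)^{q^2}$. Applying this to many side-by-side copies of the rule improves the bound to $1$.

The one-site rule that assigns $c$ fits weight $r_c$. The rule in which $L$ sites refer to one another cyclically fits weight $\operatorname{tr}M^L$. Hence $M$ is admissible. But Jensen's inequality gives $H(\nu_0)+\langle\theta,\nu_0\rangle\le\log|M|$, so (6) contradicts Lemma 7. This proves the claim.

**Step 2: covering.** Fix $0<\eta<1/2$. By the claim, continuity of $H$ and compactness, there are finitely many pairs $(\rho_l,\nu_l)$, with $\rho_l$ on $t_l$ sites, such that
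$$N(\rho_l,\nu_l)\ge2^{\,t_l(H(\nu_l)-\log Q_0-\eta)}$$
and every distribution on $\Omega$ is within total variation distance $\eta$ of some $\nu_l$.

Assume that $t$ is a multiple of every $t_l$. Any leftover sites are bounded in number and can be assigned letters. Then $t/t_l$ copies of $\rho_l$ fit at least a fraction $(Q_02^\eta)^{-t}$ of the configurations of type $\nu_l$. After a uniformly random permutation of the sites, this rule fits any given configuration of that type with at least that probability. By a union bound, $O(t)(Q_02^\eta)^t$ rules cover all the types $\nu_l$.

Any configuration $((c_i,a_i))$ differs from some configuration $((c'_i,a'_i))$ of one of these types only on a set $J$ of at most $\eta t$ sites. Take a rule that fits the latter. Replace each reference to a site $j\in J$ by the letter $a'_j$, and then assign the letter $c_j$ to each $j\in J$. The resulting rule fits the original configuration.

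Including all such modifications enlarges the family by a factor of at most $2^{tH(\eta)}q^{2\eta t}$. Taking $\eta$ small proves the lemma. ∎

**Theorem 9.** For every $q\ge2$,
$$R^{\rm scr}\le F(q)+O(p^2),\qquad R^{\rm pat}\le F\!\left(q-\frac1{q!}\right)+O(p^2).$$
For $q=2$, $\;R^{\rm scr}\le F(1)+O(p^2)$.

The first of these bounds is that of [1]. We include it because it follows from the same count.

*Proof:* Suppose Step 3 of the algorithm uses at most $CQ^t$ rules on $t$ sites, where $Q\ge1$. The number of messages with $d$ deletions, $t$ sites and a tail of length $r$ is at most
$$C\binom nd\binom{n+t}tQ^tq^r,\qquad d\le\delta n,\quad t+r\le\epsilon n.$$
If $p\le1/q$, replacing $(t,r)$ by $(t+1,r-1)$ does not decrease this expression, and neither does increasing $d$ or $t$ within its range. There are $O(n^3)$ triples $(d,t,r)$. So the rate is at most
$$H(\delta)+(1+\epsilon)H\!\left(\frac\epsilon{1+\epsilon}\right)+\epsilon\log Q=F(Q)+O(\epsilon^2).\tag{7}$$
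The $q^t$ rules without references give the first bound. Lemma 8, with $Q$ decreasing to $q-1/q!$, gives the second.

Now let $q=2$. An inserted $0$ can slide right until it precedes a $1$ or ends the word. An inserted $1$ can slide left until it follows a $0$ or starts the word. So every single insertion either adds a letter at one end, or *replaces one letter by $01$*. The latter operation does not require knowing the letter.

By induction, every supersequence of $z=z_1\cdots z_k$ has the form $u\,w_1\cdots w_k\,u'$. Here $u$ and $u'$ are arbitrary, and each $w_i$ is either $z_i$ or a word that begins with $0$ and ends with $1$. The decoder copies $z_i$ in the first case and writes $w_i$ in the second.

For a fixed set of deleted positions, the generating function of these scripts, by the length added to $z$, is
$$(1-2v)^{-2}\Big(1+\frac v{1-2v}\Big)^k .$$
The case $\epsilon=0$ is immediate. Otherwise, setting $v=\epsilon$ shows that the number of scripts adding at most $\epsilon n$ symbols is at most
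$$\epsilon^{-\epsilon n}(1-2\epsilon)^{-2}\Big(1+\frac\epsilon{1-2\epsilon}\Big)^n=2^{\,n(H(\epsilon)+O(\epsilon^2))+O(1)}.$$
There are at most $2^{nH(\delta)}$ sets of deleted positions, which gives the third bound. ∎

## Appendix A: Proof of Fact 1

An unrestricted decoder can read $a_i$ at each site, after which $c_i$ has $q-1$ possible values. So (7) with $Q=q-1$ gives the upper bound, using at most $\epsilon n$ inspections.

For the lower bound, let $\ell=\lceil p^{-1/2}\rceil$. Let $x$ begin with $N=\lfloor n/(\ell+4)\rfloor$ blocks, each an alternating binary word of length $\ell$ followed by the marker $0011$. Make one deletion in the alternating part of each of $d=\lfloor\delta n\rfloor$ blocks. Make one insertion in the alternating part of each of $t=\lfloor\epsilon n\rfloor$ other blocks. Such a part has $\ell$ distinct results under a deletion, and at least $\ell(q-1)$ under an insertion.

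The marker cannot occur at two positions that are $1$ or $2$ apart. So the edited blocks can be parsed uniquely from left to right, and
$$|\mathcal Y_{\epsilon,\delta}(x)|\ge\frac{\big((N-d-t)\,\ell\big)^{d+t}}{d!\,t!}\,(q-1)^t .$$
Since $(N-d-t)\ell=n(1-O(\sqrt p))$, the exponent is at least $F(q-1)-O(p^{3/2})$. ∎

## Appendix B: Proof of Lemma 2(c)

Splitting spends letters on copies, which shortens the sum in (2). We recover the missing terms by routing additional cycles through the differences between copies.

Let $k=q-20$. Split $A_k$ by taking five copies of each of the states $0,\dots,4$, and call the resulting $q\times q$ matrix $B$. All its entries are at most $1/5$. Let $e_j$ be the indicator column vector of the copies of state $j$.

Choose orthonormal vectors $u_1,\dots,u_{20}$ such that $u_s$ is supported on the copies of the state $(-s\bmod5)$ and has sum zero. This is possible because each of the five states receives four vectors. The $e_j$ and $u_s$ together form an orthogonal basis. Put $\eta=q^{-1/2}$ and
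$$B'=B+\frac\eta5\,u_1e_0^{\mathsf T}+\eta\sum_{s=2}^{20}u_su_{s-1}^{\mathsf T}+\sum_{j=k-5}^{k-1}\ \sum_{s\in\{5,10,15,20\}}y_{j,s}\,e_ju_s^{\mathsf T},$$
where
$$y_{j,s}=\frac{j!\,(j+s)}{(j+s+1)!\;\eta^s}\le(j\eta)^{-s}.$$

As $q\to\infty$, the added entries are $o(1)$. They lie in the blocks $(0,1)$, $(1,2)$, $(2,3)$, $(3,4)$, $(4,0)$, and $(j,0)$ with $j\ge k-5$. In these blocks every entry of $B$ is at least $1/20$. So for large $q$, the matrix $B'$ is nonnegative, has zero diagonal, and has entries at most $1/5+o(1)$.

In the basis $(e_j,u_s)$, the graph of $B'$ is the graph of $A_k$ together with two kinds of edges:

- a path $u_{20}\to\cdots\to u_1\to e_0$, with weight $\eta$ on each edge;
- the edges $e_j\to u_s$, with weights $y_{j,s}$.

All cycles still pass through $e_0$. The new simple cycle indexed by $(j,s)$ has length $L=j+s+1$ and weight $y_{j,s}\eta^s/j!=(L-1)/L!$. These lengths take each value $k+1,\dots,q$ exactly once. Hence $\det(\mathbf I-zB')=\det(\mathbf I-zA_q)$. By (1), all powers of $B'$ have trace at most $1$.

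It remains to normalize the rows. Let $h$ have coordinate $1$ on $e_0$. On each other basis vector, let its coordinate be the total weight of the paths from that vector that end on first reaching $e_0$. The simple cycles have total weight $\sum_{L=2}^q(L-1)/L!=1-1/q!$, so
$$B'h=h-e_0/q! .$$
The coordinate of $h$ on $u_s$ is $\eta^s$. For $j\ge1$, its coordinate on $e_j$ is $1-j!/k!+o(1)$, uniformly in $j$. Since $j!/k!\le1/k$, every entry of $h$ in the original basis is $1+o(1)$.

Put $M(c,a)=B'(c,a)h(a)/h(c)$. Its powers have the same traces as those of $B'$. Its rows sum to $1$, except that each of the five copies $c$ of state $0$ has row sum $1-1/(q!\,h(c))$. Its entries are at most $1/5+o(1)$. For large $q$ it is therefore admissible and spread, and its mass is $q-(5+o(1))/q!$. ∎
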